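# Minimax Learning of Reuse Risk for Multi-Turn Semantic Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache for multi-turn conversations must learn from judge labels which stored responses are acceptable in which conversation states. With $m$ states and $m$ candidate responses there are $m^2$ such reuse risks. We study how much of this cost is necessary when the risks are arbitrary, measuring regret over $N$ requests against an $\alpha$ fraction of the savings of the best $k$-entry cache. For every $\alpha<1-1/e$ and conversations of bounded length, the minimax regret is $\tilde\Theta(\min\{N,\sqrt{(mk+m^2/k)N}\})$. It is attained in polynomial time with at most $m+k$ cache insertions. A larger cache is therefore *easier* to learn until $k=\sqrt m$, where $m^{3/2}$ replaces $m^2$. The constant $1-1/e$ is a statistical barrier. Above it, even with unlimited computation, the regret for large $N$ is $\tilde\Omega(\sqrt{m^{3/2}k^{1/2}N})$, and at $\alpha=1$ it is $m^{1-o(1)}\sqrt N$ up to logarithms. Both effects come from judging only the reuses that are served. If the judge can be run on chosen pairs, $\tilde\Theta(mk/\epsilon^2)$ labels are necessary and sufficient for error $\epsilon$ at every $\alpha<1$.

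## 1 Introduction

A semantic cache saves a call to a large language model (LLM) whenever it answers a request with a stored response. If the loss of each reuse is known, a cache over $m$ queries can be learned with $\tilde O(\sqrt{mN})$ approximate regret (Liu et al., 2025).

In conversations this loss is unknown. Atalar et al. (2026a) show that embedding distance predicts it poorly, and they learn a *reuse risk* on pairs of states from judge labels. Learning on pairs is expensive. With $m$ recurring states, the worst-case risk term in their Corollary 5.2(b) is $\tilde O(m^2\sqrt N)$, and they give no lower bound. Their experiments have more than 5,000 representative states and fewer than 22,000 requests, so almost no pair is ever judged.

This raises a basic question: must a cache learn the whole table of pairs before it can save a constant fraction of what the best cache saves? We show that the answer depends on the cache size, on the fraction, and on which pairs the judge sees.

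**Table 1.** The minimax error per request is $\sqrt{D/n}$ after $n\ge D$ labels (first row) or requests (other rows).

| Judged pairs | Target fraction | $D$, up to logarithms | At $k=\sqrt m$ |
|---|---|---|---|
| chosen freely | $\alpha<1$ | $mk$ | $m^{3/2}$ |
| served reuses | $\alpha<1-1/e$ | $mk+m^2/k$ | $m^{3/2}$ |
| served reuses | $\alpha>1-1/e$ | at least $m^{3/2}k^{1/2}$ | at least $m^{7/4}$ |
| served reuses | $\alpha=1$ | $m^{2-o(1)}$ | $m^{2-o(1)}$ |

We make four contributions, summarized in Table 1.

- **Probing** (Sections 2–3): a sequential test with a random label cap, which estimates the value of a response without learning its risk at most states.
- **Offline learning** (Section 4): Probe-SC-MT, whose label complexity is optimal up to logarithms.
- **Online learning** (Section 5): Probe-LS-MT, with a matching lower bound for every $m$, $k$ and $N$. Dependence between turns affects only a lower-order term. The result also gives the minimax rate for continuous states.
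- **A barrier at $1-1/e$** (Section 5): for $m^{1/3+\delta}\le k\le m^{1-\delta}$, every larger fraction costs polynomially more requests. No complexity assumption is used.

**Related work.** Liu et al. (2025) and Atalar et al. (2026b) assume known reuse losses. Atalar et al. (2026a) is the closest work and supplies our model. Singla et al. (2016) and Tajdini et al. (2024) maximize submodular functions from noisy values of sets or marginal gains. Our learner sees one noisy entry of the underlying table, and online it cannot choose the row. Halpern et al. (2023) and Lindeboom et al. (2025) select committees from partial ballots, and the former use locally indistinguishable populations against non-adaptive queries. Barriers at $1-1/e$ are known for running time (Feige, 1998), value queries (Nemhauser & Wolsey, 1978) and streaming space (McGregor & Vu, 2017). Ours concerns the number of requests.

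We borrow several tools. Random caps follow precision sampling (Andoni et al., 2011) and randomized truncation (Rhee & Glynn, 2015). The offline estimator extends the subsampling of McGregor & Vu (2017). The lower bounds use moment matching (Lepski et al., 1999; Cai & Low, 2011) and the fact that low-order marginals do not determine the probability of a union (Linial & Nisan, 1990).

## 2 System Model

We work in the recurring-state setting of Atalar et al. (2026a), with risk price $\gamma=1$, bounded feedback and a given pool of candidates. We drop their kernel and Lipschitz assumptions.

### 2.1 Multi-Turn LLM Serving System

**Conversations and states.** There are $J$ i.i.d. conversations, each with between $1$ and $T$ turns. Every turn has a state in a set $\mathcal Z$ of size $m$. The states of a conversation can have any joint law, which does not depend on how they are served. Let $N$ be the expected total number of requests, and let $NP(z)$ be the expected number in state $z$. The learner knows $J$, $N$ and $T$, but not $P$.

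**Costs and reuse losses.** A cache holds at most $k\le m$ items from a pool $\mathcal U$ of $m$ candidate responses. Calling the LLM at $z$ costs $c(z)\in[0,1]$. Returning $u$ instead incurs the reuse loss $\rho(z,u)\in[0,1]$. Both functions are unknown and arbitrary. An incompatible pair has $\rho=1$.

**Assumption 1 (Feedback).** *An LLM call at $z$ returns a sample in $[0,1]$ with mean $c(z)$. A label of $(z,u)$ is a sample in $[0,1]$ with mean $\rho(z,u)$. The samples are independent of each other and of the conversations, and their laws depend only on $z$ or $(z,u)$.*

### 2.2 Multi-Turn Semantic Caching

The *gain* of a reuse is $g(z,u):=c(z)-\rho(z,u)$. With optimal routing, a cache saves
$$f(\mathcal M):=\sum_zP(z)\max_{u\in\mathcal M}g(z,u)_+$$
per request. Let $\mathcal M^*$ maximize $f$ over caches of size $k$, and let $\mathrm{OPT}:=f(\mathcal M^*)$.

We compete with $\alpha\,\mathrm{OPT}$ for a constant $\alpha\in(0,1]$. With known parameters, greedy selection attains $\alpha=1-1/e$ (Nemhauser et al., 1978), and any larger constant is NP-hard (Feige, 1998). The earlier caching bounds instead multiply the optimal *loss* by a curvature factor, which can be unbounded. The two benchmarks agree when both factors are $1$ and are incomparable in general.

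The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors and constants that depend on $\alpha$ and on any parameter declared fixed.

## 3 Caching with Probed Parameters

Both algorithms optimize a surrogate for $f$ whose entries are revealed on demand. Fix $\eta\in(0,1/10]$ and set
$$\Lambda:=4\ln(2mNT),\qquad \beta:=\sqrt{2\Lambda},\qquad \kappa:=\beta/\eta .$$

**Weights and depths.** Start from a fixed number of conversations served by the LLM, with $n\le N$ requests in expectation, and let $N_z$ count the visits to $z$. We *keep* $z$ if $N_z\ge T\Lambda/\eta^2$. Put $\hat w_z:=N_z/n$ for kept states and $\hat w_z:=0$ otherwise. For an integer $1\le L\le n/m$, let
$$L_z:=\lceil L\min\{1,m\hat w_z\}\rceil\le\min\{L,N_z\}.$$

> **Algorithm 1: Probe of a pair $(z,u)$ with cap $C\le L_z$**
> 1. For $s=1,\dots,C$:
>    - Let $\hat g_s$ be the mean of the first $s$ cost samples at $z$ minus the mean of the first $s$ labels of $(z,u)$.
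>    - If $\hat g_s\ge(1+\eta)\kappa/\sqrt s$, *accept* and return $\kappa/\sqrt s$.
>    - If $\hat g_s<-\beta/\sqrt s$, *reject* and return $0$.
> 2. Return $0$.

By Assumption 1, we may regard all samples as drawn in advance. Let $v(z,u)$ be the value returned with the full cap $L_z$, whether or not that probe is ever run. Define
$$v(z,\mathcal M):=\max_{u\in\mathcal M}v(z,u),\qquad F(\mathcal M):=\sum_z\hat w_z\,v(z,\mathcal M),$$
with $v(z,\emptyset):=0$. The function $F$ is monotone and submodular. To *deploy* $\mathcal M$ is to serve at $z$ an item attaining $v(z,\mathcal M)$ if this value is positive, and to call the LLM otherwise. Let $f^{\rm dep}(\mathcal M)$ be the resulting expected gain per request.

**Lemma 3.1 (Surrogate savings).** *On an event $\mathcal E$ of probability at least $1-1/(NT)$:*

*(a) $f^{\rm dep}(\mathcal M)\ge(1-2\eta)F(\mathcal M)$ for every $\mathcal M$;*

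*(b) $F(\mathcal M^*)\ge(1-5\eta)\mathrm{OPT}-4\kappa/\sqrt L-mT\Lambda/(\eta^2n)$;*

*(c) every probe that draws $s$ labels satisfies $s\,g(z,u)\ge-3\beta\sqrt s$.*

Running every full probe could take $m^2L$ labels. But large values are accepted quickly, and small values contribute little variance, so long probes can be run rarely. For $\xi$ uniform on $(0,1)$, define
$$C_z(\xi):=\#\{1\le s\le L_z:\ \xi\le k\hat w_z\sqrt{L/s}\},\qquad \Delta:=\frac{\kappa}{k\sqrt L},\qquad \pi_z(v):=\min\Big\{1,\frac{\hat w_zv}{\Delta}\Big\}.$$

**Lemma 3.2 (Random caps).** *Fix the weights and samples.*

*(a) If $v:=v(z,u)>0$, the probe with cap $C_z(\xi)$ accepts exactly when $\xi\le\pi_z(v)$. For $0\le x\le v$, the variable $\hat w_zx\,\mathbf 1\{\xi\le\pi_z(v)\}/\pi_z(v)$ has mean $\hat w_zx$ and is either constant or at most $\Delta$.*

*(b) $\mathbb E\,C_z(\xi)\le2k\hat w_zL$ and $\mathbb E\sqrt{C_z(\xi)}\le k\hat w_z\sqrt L\ln(eL)$.*

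Both lemmas are proved in Appendix A.

## 4 Offline Learning with Unknown Parameters

The learner has $J$ logged conversations served by the LLM. It may request $n_r$ labels on pairs of its choice, adaptively. It outputs a cache and a routing rule, and $\mathrm{SubOpt}_\alpha$ is $\alpha\,\mathrm{OPT}$ minus their expected gain per request.

> **Algorithm 2: Probe-SC-MT**
> 1. Set $n=N$ and $L=\lfloor\min\{N/m,\ n_r/(9mk\Lambda)\}\rfloor$. Compute the weights from the log.
> 2. Draw an independent $\xi_z$ for each state. Probe every pair $(z,u)$ with cap $C_z(\xi_z)$.
> 3. Set $\tilde v(z,u)=\max\{\hat w_zv(z,u),\Delta\}$ if the probe accepted, and $\tilde v(z,u)=0$ otherwise.
> 4. Choose $k$ items to maximize $\hat F(\mathcal M):=\sum_z\max_{u\in\mathcal M}\tilde v(z,u)$, exactly or greedily.
> 5. Complete the probes of these items at all states, and deploy them.
>
> If $L=0$ or the labels run out, return the empty cache.

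**Theorem 4.1 (Minimax label complexity).** *Fix $\alpha\in(0,1)$.*

*(a) With exact maximization and a suitable constant $\eta$, Probe-SC-MT satisfies*
$$\mathbb E\,\mathrm{SubOpt}_\alpha=\tilde O\Big(\sqrt{\frac{mk}{n_r}}+\sqrt{\frac mN}+\frac{mT}N\Big).$$
*For $\alpha<1-1/e$, greedy maximization gives the same bound in polynomial time.*

*(b) Every learner has $\mathbb E\,\mathrm{SubOpt}_\alpha=\tilde\Omega(\min\{1,\sqrt{mk/n_r}\})$ on some instance, even if it knows $P$ and $c$.*

The hard instances in (b) have only $k$ useful candidates, which are known. Choosing the cache therefore needs no more labels, up to logarithms, than learning to route with it. Proofs are in Appendix B.

## 5 Online Learning with Unknown Parameters

Probe-SC-MT judges all $m$ candidates on one small sample of states. Online, each visit to a state yields at most one label, and that sample does not receive enough visits.

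### 5.1 Online Learning Setup

Conversations arrive in sequence. Before seeing each request, the learner may change its cache. It then calls the LLM and sees a cost sample, or serves a cached item and sees a label of that pair. Charging each insertion the largest possible generation cost, we define
$$\mathrm{Reg}_\alpha(N):=\alpha N\,\mathrm{OPT}-\mathbb E\sum_{\text{reuses }(z,u)}g(z,u)+\mathbb E[\#\text{insertions}].$$
From now on, $D:=mk+m^2/k$.

### 5.2 Algorithm Design of Probe-LS-MT

Let $B:=\min\{k,\lfloor m/k\rfloor\}$ and $W:=1+\lceil m/B\rceil+k$. The algorithm explores for $W$ *windows* of $J_0:=\lfloor\eta J/W\rfloor$ conversations each. It sets $n:=J_0N/J$ and $L:=\lfloor n/(20m\Lambda)\rfloor$. Within a window, a request at $z$ advances an unfinished probe at $z$ by serving that probe's item. If there is no such probe, the request goes to the LLM.

> **Algorithm 3: Probe-LS-MT**
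> 1. Serve the first window with the LLM and compute the weights.
> 2. *Screening.* Split $\mathcal U$ into $\lceil m/B\rceil$ batches of size at most $B$. Cache each batch for one window. Probe each of its items $u$ at each state $z$ with cap $C_z(\xi_{zu})$, where the $\xi_{zu}$ are independent.
> 3. *Selection.* Start with $\mathcal M=\emptyset$ and repeat $k$ times:
>    - Add the item $u\notin\mathcal M$ with the largest score, breaking ties in a fixed order. The score is
>    $$\hat F(u\mid\mathcal M):=\sum_{z:\ (z,u)\text{ accepted in screening}}\frac{\hat w_z\,(v(z,u)-v(z,\mathcal M))_+}{\pi_z(v(z,u))}.$$
>    - Cache $\mathcal M$ for one window and complete the probes of $u$ at all states.
> 4. Deploy $\mathcal M$ for the remaining conversations.
>
> If $L=0$, or a window ends with an unfinished probe, call the LLM from then on.

The design has two main features. (i) *Separate samples.* Each candidate is screened on its own random states, which spreads the demand for labels across the traffic. (ii) *Complete probes for chosen items.* Separate samples say little about the overlap of two candidates. Greedy needs only the overlap of a candidate with the chosen items, and those are known at every state.

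### 5.3 Theoretical Results

**Theorem 5.1 (Regret of Probe-LS-MT).** *Fix $\alpha<1-1/e$ and let $\eta=(1-1/e-\alpha)/10$. Probe-LS-MT runs in polynomial time, makes at most $m+k$ insertions, and satisfies*
$$\mathrm{Reg}_\alpha(N)=\tilde O\big(\sqrt{DN}+TD\big).$$

The next two bounds hold even with $T=1$, known $P$ and $c$, free insertions and unlimited computation.

**Theorem 5.2 (Matching lower bound).** *For every $\alpha>0$, every learner has $\mathrm{Reg}_\alpha(N)=\tilde\Omega(\min\{N,\sqrt{DN}\})$ on some instance.*

The term $mk$ counts labels, as it does offline. The term $m^2/k$ is waiting time. To reveal a gain $\epsilon$, a candidate may have to stay cached until some state has returned about $\epsilon^{-2}$ times. This takes about $m/\epsilon^2$ requests, and only $k$ of the $m$ candidates can wait at once.

**Theorem 5.3 (Barrier at $1-1/e$).** *Let $\alpha_2:=1-1/e$, and for integers $t\ge3$ let*
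$$\alpha_t:=\frac{1-1/e}{1-1/e+1/(3(t+1)!)}<1 .$$
*For every fixed $t\ge2$ and $\alpha>\alpha_t$, every learner has, on some instance,*
$$\mathrm{Reg}_\alpha(N)=\tilde\Omega\Big(\min\Big\{N,\sqrt{m^{2-1/t}k^{1/t}N}\Big\}\Big).$$

For $t=2$, the instance hides $k$ responses that together cover almost every state, although any two of them look like independent random responses. Finding them requires judging at least three of them on the same states. For $m^{1/3+\delta}\le k\le m^{1-\delta}$, the quantity $m^{3/2}k^{1/2}$ exceeds $D$ by a polynomial factor, so the minimax regret jumps at $1-1/e$. Theorem 4.1 shows that no such jump occurs when the judged pairs can be chosen.

**Corollary 5.4 (Minimax rates).** *Fix $T$.*

*(a) For $\alpha<1-1/e$, the minimax regret is $\tilde\Theta(\min\{N,\sqrt{DN}\})$.*

*(b) For $\alpha=1$ and $N\ge m^2$, it is $\tilde O(m\sqrt N)$, and it is $\tilde\Omega(m^{1-\delta}\sqrt N)$ for every fixed $\delta>0$.*

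*(c) Suppose instead that states and candidates range over $[0,1]^p$ for fixed $p$, and that $c$ and $\rho$ are $1$-Lipschitz in each argument. For $\alpha<1-1/e$ and $k\le N^{p/(2p+2)}$, the minimax regret is $\tilde\Theta(Nh)$, where*
$$h:=\max\big\{(k/N)^{1/(p+2)},\ (kN)^{-1/(2p+2)}\big\}.$$

For constant $k$, part (c) shows that the dimension $2p$ of the pair space is unavoidable online. Proofs are in Appendix C.

## 6 Conclusion

A semantic cache can earn a constant fraction of the optimal savings without learning most reuse risks. Online, the number of requests needed scales as $mk+m^2/k$ for every fraction below $1-1/e$. It is polynomially larger above $1-1/e$ for a wide range of cache sizes. We have not determined the exact rates for $1-1/e\le\alpha<1$. Our bounds concern the worst case, and a kernel with small information gain can permit faster learning. We have not optimized logarithmic factors or evaluated the algorithms empirically.

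## A Proofs for Section 3

Let $S$ be a sum of independent nonnegative variables, each either constant or at most $b$, and let $\mu=\mathbb ES$. For $0<\eta\le1/2$, with probability at least $1-2e^{-\lambda}$,
$$|S-\mu|\le\eta\mu+b\lambda/\eta. \tag{1}$$
Indeed, the variance is at most $b\mu$, so Bernstein's inequality bounds the deviation by $\sqrt{2b\mu\lambda}+2b\lambda/3$. The square root is at most $\eta\mu+b\lambda/(2\eta)$.

### A.1 Proof of Lemma 3.1

Let $\mathcal E$ be the event that, for all $z$, $u$ and $s\le L$,
$$|N_z-nP(z)|\le\eta nP(z)+T\Lambda/\eta,\qquad |\hat g_s-g(z,u)|\le\beta/\sqrt s .$$
Apply (1) over conversations to the first bound and Hoeffding's inequality to the second. The failure probability is at most $2(m+m^2L)e^{-\Lambda}\le1/(NT)$. We work on $\mathcal E$.

*Weights.* A kept state has $T\Lambda/\eta\le\eta N_z$, so each of $P(z)$ and $\hat w_z$ is at least $\frac{1-\eta}{1+\eta}\ge1-2\eta$ times the other. Any other state has $(1-\eta)nP(z)\le(1+\eta)T\Lambda/\eta^2$. Hence, for every $z$,
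$$P(z)\ge(1-2\eta)\hat w_z,\qquad \hat w_z\ge(1-2\eta)P(z)-\frac{T\Lambda}{\eta^2n}. \tag{2}$$
In particular, $\sum_z\hat w_z\le2$.

*Values.* We claim that every pair with a kept state satisfies
$$(1-3\eta)g_+-\kappa/\sqrt{L_z}\le v\le g_+ . \tag{3}$$
If the full probe rejects, then $g<0$ and $v=0$. If it ends without a decision, then $g<(1+2\eta)\kappa/\sqrt{L_z}$ and $v=0$. Both cases satisfy (3).

If it accepts at step $s$, then $v=\kappa/\sqrt s\le g\le1$, so $s\ge\kappa^2\ge\eta^{-2}$. It did not accept at step $s-1$, so $g<(1+2\eta)\kappa/\sqrt{s-1}$. Thus $v\ge g\sqrt{1-1/s}/(1+2\eta)\ge(1-3\eta)g$.

Parts (a) and (b) follow from (2), (3) and the Cauchy–Schwarz bound
$$\sum_{z\text{ kept}}\frac{\hat w_z}{\sqrt{L_z}}\le\sum_z\Big(\frac{\hat w_z}{\sqrt L}+\sqrt{\frac{\hat w_z}{mL}}\Big)\le\frac4{\sqrt L}.$$

Part (c) is immediate for $s=1$. For $s\ge2$, the probe did not reject at step $s-1$, so $g\ge-2\beta/\sqrt{s-1}\ge-3\beta/\sqrt s$. ∎

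### A.2 Proof of Lemma 3.2

The full probe accepts at $s=\kappa^2/v^2$. This step is within the cap exactly when $\xi\le k\hat w_z\sqrt{L/s}=\hat w_zv/\Delta$, which also gives the stated mean. If $\pi_z(v)=1$, the variable is constant. Otherwise it is at most $\Delta x/v\le\Delta$.

For (b), write $C=C_z(\xi)$. We have $\Pr(C\ge s)\le k\hat w_z\sqrt{L/s}$ and $\sqrt C\le\sum_{s\le C}s^{-1/2}$. Summing over $s\le L$ gives both bounds. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1(a)

The bound is trivial if $L=0$. Otherwise, fix weights and samples in $\mathcal E$. By Lemma 3.2(b) and (1) with $\eta=1/2$,
$$\sum_zC_z(\xi_z)\le6kL+2\Lambda L\le8k\Lambda L$$
except with probability $2e^{-\Lambda}$. Steps 2 and 5 then use at most $9mk\Lambda L\le n_r$ labels.

For fixed $\xi_z$, the entry $\tilde v(z,u)$ is a nondecreasing function of $v(z,u)$. So $\max_{u\in\mathcal M}\tilde v(z,u)$ is the variable of Lemma 3.2(a) with $x=v=v(z,\mathcal M)$. Apply (1) with $\lambda=2k\Lambda$ and take a union bound over at most $m^k$ caches. Except with probability $2e^{-\Lambda}$, every cache of size $k$ satisfies
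$$|\hat F(\mathcal M)-F(\mathcal M)|\le\eta F(\mathcal M)+\frac{2\kappa\Lambda}{\eta\sqrt L}.$$

The function $\hat F$ is monotone and submodular. Step 4 therefore attains a fraction $a$ of its maximum, with $a=1$ for exact maximization and $a=1-1/e$ for greedy. The output has $F(\mathcal M)\ge a(1-2\eta)F(\mathcal M^*)-\tilde O(L^{-1/2})$. By Lemma 3.1,
$$f^{\rm dep}(\mathcal M)\ge(a-9\eta)\mathrm{OPT}-\tilde O(L^{-1/2}+mT/N).$$
Take $\eta=(a-\alpha)/10$. The failure events contribute $O(1/N)$. ∎

### B.2 Hard Instances

All lower bounds use the following construction. Fix $\eta\in(0,1)$ and an integer $L\ge1$. Put $A:=1/(4\sqrt L)$ and $\varepsilon:=\eta A/(2d^2)$, where $d=O(\log(2mL/\eta))$ is a positive integer large enough that $m^22^{-d}\le\eta\varepsilon$.

**Lemma B.1 (Hidden gains).** *There are laws $\mu_0$ on $[-A,0]$ and $\mu_1$ on $[-A,0]\cup\{\varepsilon\}$ such that $\mu_1(\{\varepsilon\})\ge1-\eta$ and $\mathrm{TV}(Q_0,Q_1)\le2^{-d}$. Here $Q_i$ is the law of $L$ labels that are i.i.d. Bernoulli$(1/2-g)$ given $g\sim\mu_i$.*

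*Proof.* Let $R(x):=\mathsf T_d(1+2x/A)$, where $\mathsf T_d$ is the Chebyshev polynomial. Let $x_0>\dots>x_d$ be the points of $[-A,0]$ with $R(x_i)=(-1)^i$. Lagrange interpolation gives weights $\lambda_i$ such that $q(\varepsilon)=\sum_i\lambda_iq(x_i)$ for every polynomial $q$ of degree at most $d$. Since $\varepsilon>x_0$, the sign of $\lambda_i$ is $(-1)^i$. Therefore
$$\sum_i|\lambda_i|=R(\varepsilon)\le\cosh\big(2d\sqrt{\varepsilon/A}\big)\le e^{2d^2\varepsilon/A}=e^\eta .$$
Let $Z:=\sum_i\lambda_i^+=1+\sum_i\lambda_i^-$, and define
$$\mu_0:=Z^{-1}\sum_i\lambda_i^+\delta_{x_i},\qquad \mu_1:=Z^{-1}\Big(\delta_\varepsilon+\sum_i\lambda_i^-\delta_{x_i}\Big).$$
These laws share their first $d$ moments, and $\mu_1(\{\varepsilon\})\ge e^{-\eta}\ge1-\eta$.

The density of $Q_i$ against uniform bits is $\sum_{I\subseteq[L]}\mathbb E_{\mu_i}[(2g)^{|I|}]\prod_{s\in I}(1-2y_s)$. By Cauchy–Schwarz and Parseval,
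$$\mathrm{TV}(Q_0,Q_1)^2\le\sum_{j>d}\binom Lj(2A)^{2j}\le\sum_{j>d}4^{-j}\le4^{-d}.\qquad∎$$

Now let $X\in\{0,1\}^{\mathcal Z\times\mathcal U}$ be a random matrix, drawn together with a set $O$ of at most $k$ columns. Let $\mathrm{cov}(\mathcal M)$ be the fraction of rows with a $1$ in some column of $\mathcal M$. Take $T=1$, uniform $P$ and deterministic costs $c\equiv1/2$. Draw the gains $g(z,u)\sim\mu_{X_{zu}}$ independently, and let labels be Bernoulli$(1/2-g(z,u))$.

Call a pair *open* once it has received $L$ labels. In the *ideal experiment*, the first $L$ labels of every pair are drawn independently from $Q_0$. Given these labels and $X_{zu}$, the gain and the later labels keep their original conditional law. The ideal experiment can thus be simulated by reading $X_{zu}$ only when $(z,u)$ opens.

**Lemma B.2 (Reduction).** *Fix a request. Let $p^*$ be the probability, in the ideal experiment, that it is served by an already open pair with $X_{zu}=1$. In the real experiment,*
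$$\alpha\,\mathbb E\,\mathrm{OPT}-\mathbb E[\text{gain on this request}]\ge\varepsilon\big(\alpha\,\mathbb E\,\mathrm{cov}(O)-p^*-2\eta\big).$$

*Proof.* Caching $O$ gives $\mathbb E\,\mathrm{OPT}\ge(1-\eta)\varepsilon\,\mathbb E\,\mathrm{cov}(O)$.

Let $G$ equal $1/2$ minus the label on a reuse, and $0$ on an LLM call. Its real expectation is the expected gain. The two experiments are within total variation $m^22^{-d}\le\eta\varepsilon$, and $|G|\le1/2$. So the two expectations of $G$ differ by at most $\eta\varepsilon$.

Consider the ideal experiment. If the served pair is not open, the mean of $G$ given the past is a posterior mean under $\mu_0$, which is nonpositive. If it is open, the mean given the past and the instance is $g(z,u)\le\varepsilon X_{zu}$. Hence the ideal expectation is at most $\varepsilon p^*$. ∎

To prove a bound with complexity $D'$ and horizon $N$, we take
$$L:=\lceil K(N/D'+\ln(2m))\rceil \tag{4}$$
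for a sufficiently large constant $K$. Then $\varepsilon=\tilde\Omega(\min\{1,\sqrt{D'/N}\})$. It remains to make the bracket in Lemma B.2 a positive constant. A bound on average over the random instance implies the same bound for some instance.

### B.3 Proof of Theorem 4.1(b)

Use (4) with $D'=mk$ and with $n_r$ in place of $N$. Let $O$ be a fixed set of $k$ columns. Each row independently has a single $1$, uniform in $O$, so $\mathrm{cov}(O)=1$.

At most $n_r/L\le\eta^2mk$ pairs open. Hence at most $\eta m$ rows open more than $\eta k$ pairs. In the ideal experiment, the first $\lfloor\eta k\rfloor$ openings of a row find its $1$ with probability at most $\eta$. The expected fraction of rows whose $1$ is ever opened is thus at most $2\eta$.

A fresh request is uniform and independent of the past, so $p^*\le2\eta$. Apply Lemma B.2 to a request served by the output rule, with $\eta=\alpha/8$. ∎

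## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

The running time and the number of insertions are immediate. We have $D\le mW\le5D$. If $J_0=0$, then $N\le TJ<TW/\eta$. Otherwise $\eta N/(2W)\le n\le\eta N/W$. So $L=0$ implies $N=\tilde O(TD)$, and the bound is trivial. Assume $L\ge1$, so that $L=\tilde\Theta(N/D)$.

*Step 1: every probe finishes.* Apply (1) to the visits to each state in each later window. On these events and $\mathcal E$, inequality (2) shows that a kept state $z$ is visited at least
$$(1-\eta)nP(z)-T\Lambda/\eta\ge(1-4\eta)N_z\ge N_z/2$$
times per window.

The labels that a screening batch needs at $z$ are bounded by a sum of at most $B$ independent caps. Each cap is at most $m\hat w_zL+1$. By Lemma 3.2(b) and $Bk\le m$, the sum has mean at most $2m\hat w_zL$. By (1) with $\eta=1/2$, except with probability $2e^{-\Lambda}$, it is at most
$$3m\hat w_zL+2\Lambda(m\hat w_zL+1)\le5\Lambda m\hat w_zL+2\Lambda\le N_z/2 .$$
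The last inequality uses $20\Lambda mL\le n$ and $N_z\ge100\Lambda$. A selection window needs at most $L_z\le N_z/2$ labels at $z$. Hence all probes finish.

*Step 2: the scores are accurate.* Fix the weights and samples, and consider the run in which all probes finish. It depends only on the $\xi_{zu}$. Write $F(u\mid\mathcal M):=F(\mathcal M\cup\{u\})-F(\mathcal M)$.

For each $u$, run the selection phase with $u$ removed from the pool. Its caches of sizes $0,\dots,k-1$ are independent of $(\xi_{zu})_z$. For each such cache $\mathcal M$, Lemma 3.2(a) and (1) give
$$|\hat F(u\mid\mathcal M)-F(u\mid\mathcal M)|\le\eta F(u\mid\mathcal M)+\Delta\Lambda/\eta \tag{5}$$
except with probability $2e^{-\Lambda}$. The actual selection agrees with this run until it picks $u$. After a union bound over $mk$ events, (5) therefore holds for every score that the algorithm computes.

*Step 3: greedy progress.* Let $\mathcal M_i$ be the cache after $i$ selections. By (5) and submodularity,
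$$F(\mathcal M_i)-F(\mathcal M_{i-1})\ge\frac{1-2\eta}k\big(F(\mathcal M^*)-F(\mathcal M_{i-1})\big)-\frac{2\Delta\Lambda}\eta .$$
Iterating, and using $e^{-1+2\eta}\le1/e+2\eta$, gives
$$F(\mathcal M_k)\ge(1-1/e-2\eta)F(\mathcal M^*)-\frac{2\kappa\Lambda}{\eta\sqrt L}.$$
The deployment conversations are independent of all the events above and contain at least $(1-\eta)N$ requests in expectation. By Lemma 3.1(a,b), their expected total gain is at least
$$(1-1/e-10\eta)N\,\mathrm{OPT}-\tilde O\Big(\frac N{\sqrt L}+\frac{NmT}n\Big)=\alpha N\,\mathrm{OPT}-\tilde O\big(\sqrt{DN}+TD\big).$$

*Step 4: losses during exploration.* By Lemma 3.1(c), the reuses made for probing have total gain at least
$$-3\beta\sum_{z,u}\sqrt{C_z(\xi_{zu})}-3\beta mk\sqrt L .$$
By Lemma 3.2(b), this costs $\tilde O(mk\sqrt L)$ in expectation. Since $mk\le D$, that is $\tilde O(\sqrt{DN})$.

Finally, we used $O(m^2N)$ events, each failing with probability at most $2e^{-\Lambda}$. A failure costs $O(NT)$, so failures contribute $O(1)$. Insertions contribute at most $m+k\le2D$. ∎

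### C.2 Proof of Theorem 5.2

It suffices to treat $D'=mk$ and $D'=m^2/k$ separately. The instance of Appendix B.3 gives $p^*\le2\eta$ at every request, which settles the first case.

For $D'=m^2/k$, let $O=\{u^*\}$ be a uniformly random column of ones, with all other entries zero. Couple the ideal run with the ideal run on the zero matrix. They agree until a pair in column $u^*$ opens. The second run is independent of $u^*$, so $p^*$ is at most the expected fraction of columns in which it opens a pair.

By (4), at most $2kN/(mL)\le2m/K$ columns are cached for more than $mL/2$ requests. For any column, the states that arrive while it is cached are i.i.d. uniform, because caching is decided before each arrival. By a Chernoff bound, the first $\lfloor mL/2\rfloor$ of these states contain some state $L$ times with probability at most $me^{-L/6}$. Thus
$$p^*\le2/K+me^{-L/6}\le2\eta .$$
Take $\eta=\alpha/8$ and sum Lemma B.2 over the requests. ∎

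### C.3 Proof of Theorem 5.3

Let $\nu_0:=\mathrm{Bernoulli}(1/k)^{\otimes k}$. A superscript $(j)$ denotes the marginal on the first $j$ coordinates.

**Lemma C.1 (Planted rows).** *For $t\ge2$ and $\alpha>\alpha_t$, there are constants $C,k_0,\sigma>0$ with the following property. For every $k\ge k_0$, some exchangeable law $\nu$ on $\{0,1\}^k$ with marginals $1/k$ satisfies*
$$\alpha\,\nu(x\ne0)\ge\nu_0(x\ne0)+\sigma,\qquad \mathrm{KL}\big(\nu^{(j)}\,\|\,\nu_0^{(j)}\big)\le C(j/k)^{t+1}\quad(j\le k).$$

*Proof.* An exchangeable law is determined by the law of its number of ones. It has the same $t$-coordinate marginals as $\nu_0$ if this number has the same first $t$ factorial moments as $\mathrm{Bin}(k,1/k)$. Recall that $\Pr(\mathrm{Bin}(k,1/k)=i)\to1/(e\,i!)$ as $k\to\infty$.

For $t=2$, choose an integer $b\ge2$ with $\alpha(1-1/b)>1-1/e$, and let $r:=(1-1/k)/(b(b-1))$. Give the values $0,1,b$ the probabilities $(b-1)r$, $1-br$ and $r$. The first two factorial moments are $1$ and $1-1/k$, as required. Also $\nu(x=0)\le1/b$.

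For $t\ge3$, let $a:=1/(3(t+1)!)$. Subtract $a(-1)^i\binom{t+1}i$ from the binomial probability of each $i\le t+1$. This preserves all moments of order at most $t$, including the total mass. Each change has size at most $1/(3\,i!)$, so the probabilities remain nonnegative for large $k$. The probability of zero falls by $a$.

In both cases, for large $k$, the first claim holds and the density $\phi=d\nu/d\nu_0$ is at most a constant $C$. Expand $\phi$ in the product orthonormal basis of $\nu_0$. By exchangeability, the coefficient of a set of size $i$ is a number $\hat\phi_i$, and it vanishes for $1\le i\le t$. Since KL is at most $\chi^2$,
$$\mathrm{KL}\big(\nu^{(j)}\|\nu_0^{(j)}\big)\le\sum_{i>t}\binom ji\hat\phi_i^2\le\Big(\frac jk\Big)^{t+1}\mathbb E_{\nu_0}\phi^2\le C\Big(\frac jk\Big)^{t+1}.\qquad∎$$

*Step 1: parameters and instance.* Let $\eta:=\sigma/12$. Choose $c_0>0$ with $7c_0\le\eta$ and $4C(7c_0)^t\le\eta$. Set $\theta:=c_0(k/m)^{1/t}$ and use (4) with $D':=\theta m^2$.

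If $k\ln m>\eta^2m$, then $D'=\tilde O(mk)$. If $\theta k<K\ln(2m)$, then $D'=\tilde O(m^2/k)$. Theorem 5.2 covers both cases, so assume that neither holds. For large $K$, this gives $k_0\le k\le m/2$. Put
$$q:=\lfloor\theta m\rfloor,\qquad j:=\lceil6\theta k\rceil\le7\theta k\le\eta k .$$

Let $O$ be a uniformly random set of $k$ *planted* columns. Independently in each row, draw the planted entries from $\nu$ and the other entries i.i.d. Bernoulli$(1/k)$. Then $\mathbb E\,\mathrm{cov}(O)=\nu(x\ne0)$. We work in the ideal experiment.

*Step 2: each row opens few pairs.* We have $\theta mL\ge K(N/m+\ln(2m))$. By (1) and a union bound, for large $K$, no state is visited more than $\theta mL$ times except with probability $\eta$. Outside this event, no row opens more than $q$ pairs. For the next step, stop the run just before any row would open a $(q+1)$-th pair.

*Step 3: few opened pairs are planted.* Let $\mathcal B$ be the event that some row opens $j$ planted pairs in the stopped run. Write $\Pr_0$ for the experiment with $\nu_0$ in place of $\nu$. In that experiment the run is independent of $O$, so
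$$\Pr{}_0(\mathcal B)\le m\binom qj(k/m)^j\le m(e\theta k/j)^j\le m2^{-j}\le e^{-j/2}.$$

By exchangeability, either experiment can be generated as follows. Draw a *tape* from $\nu$ or $\nu_0$ for each row, and assign its $i$-th entry to the $i$-th planted pair opened in that row. The event $\mathcal B$ is determined by the first $j$ entries of all tapes, together with independent randomness that has the same law in both experiments. Data processing for KL gives
$$\Pr(\mathcal B)\ln\frac1{\Pr_0(\mathcal B)}\le mC(j/k)^{t+1}+\ln2 .$$
Consequently, for large $K$,
$$\Pr(\mathcal B)\le2C\frac mk(7\theta)^t+\frac2j=2C(7c_0)^t+\frac2j\le\eta .$$

*Step 4: the learner covers little.* Suppose that neither bad event occurs and that a request is served by an open pair with $X_{zu}=1$. Then either a non-planted cached column covers its row, or the first $j$ entries of its row's tape contain a $1$. The row is uniform and independent of the cache, $O$, the non-planted entries and the tapes. Hence
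$$p^*\le\mathbb E\max_{|\mathcal M|=k,\ \mathcal M\cap O=\emptyset}\mathrm{cov}(\mathcal M)+\frac jk+2\eta .$$
Each of these at most $m^k$ coverages is an average of $m$ independent indicators with mean $\nu_0(x\ne0)$. By the sub-Gaussian maximal inequality, the expected maximum exceeds this mean by at most $\sqrt{k\ln m/(2m)}\le\eta$. Therefore $p^*\le\nu_0(x\ne0)+4\eta$.

The bracket in Lemma B.2 is at least $\sigma-6\eta=\sigma/2$. Summing over the requests proves the theorem. ∎

### C.4 Proof of Corollary 5.4

(a) Combine Theorems 5.1 and 5.2. When $N<D$, always calling the LLM has regret at most $N$.

(b) The lower bound is Theorem 5.3 with $t\ge\max\{2,1/(2\delta)\}$.

The upper bound is a standard optimism argument. Use $O(\sqrt N)$ blocks of $\lceil\sqrt J\rceil$ conversations, the last possibly shorter, and treat the LLM as one more action. Before each block, choose the cache and routing that exactly minimize the estimated loss. The estimate uses empirical frequencies $\hat P$ and Hoeffding lower confidence bounds clipped to $[0,1]$.

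When the confidence bounds hold, the expected regret per request is at most the expected confidence width plus $2\|\hat P-P\|_1$. After $n'$ expected requests, $\mathbb E\|\hat P-P\|_1\le\sqrt{mT/n'}$. These terms and the first block contribute $O(\sqrt{mN})$.

Let $b_z$ be the largest number of visits to $z$ in one block. The $s$-th play of an action at $z$ uses at least $s-b_z$ samples. So $s$ plays have total width $b_z+\tilde O(\sqrt s)$. By (1), $\mathbb E\sum_zb_z=\tilde O(\sqrt N+m)$. Summing over the $m(m+1)$ state–action pairs with Cauchy–Schwarz gives $\tilde O(m\sqrt N+m^2)=\tilde O(m\sqrt N)$. Insertions cost $O(k\sqrt N)$.

(c) Partition the cube into $m=\lceil1/h\rceil^p$ equal cells. The condition on $k$ gives $k\le m$, and the definition of $h$ gives $D=\Theta(Nh^2)$.

For the upper bound, use cells as states and their centers as candidates. This lowers OPT by $O(h)$. For $T=1$, Assumption 1 holds for cells, and Theorem 5.1 gives $\tilde O(Nh)$.

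For larger fixed $T$, explore at one position per conversation, chosen uniformly from $\{1,\dots,T\}$, and call the LLM elsewhere. Use a dummy state with zero gains if the conversation is too short. These requests are i.i.d., so the single-turn analysis applies to them. Deploying on all turns multiplies both the deployment gain and the benchmark by $T$, and leaves the exploration losses unchanged.

For the lower bound, place the instance of Theorem 5.2 on the cell centers. Write $\bar x$ for the center of the cell of $x$. Let $\psi\in[0,1]$ be an $O(1/h)$-Lipschitz function equal to $1$ at centers and $0$ on cell boundaries. Extend the gains by
$$g(z,u):=\psi(z)\psi(u)g(\bar z,\bar u).$$
Since $A=O(h/\sqrt K)$, this is $1$-Lipschitz for large $K$. Serving $u$ can be simulated by serving $\bar u$ with probability $\psi(u)$, and otherwise calling the LLM and reporting a fair coin as the label. The simulation preserves expected gains and the law of the labels, so the finite lower bound applies. ∎
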